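# Exponential Networks with Complex Weights Have Spurious Local Minima at Every Large Width

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether complex weights and sufficient width remove the spurious local minima of a two-layer network that learns a low degree polynomial under the population square loss. Andoni, Panigrahy, Valiant and Zhang (2014) proved that, under conditions on the weights, a random complex perturbation escapes such minima when the activation $e^z$ is truncated at the degree of the target. We show that the truncation cannot be dropped.

First, for each of their three input distributions (Gaussian, cube, complex torus), we give a single quartic in two variables for which the untruncated network has, at every sufficiently large width, a local minimum almost as bad as the zero function. Yet 15 units approximate this quartic arbitrarily well. Second, the minima can be robust, meaning that a random complex perturbation increases the error with high probability. This holds on the cube at every large width, with weights that grow linearly in the width. For a quartic in $n$ Gaussian variables it holds at a width $n^{\Theta(\log n)}$, with every other hypothesis of their theorem satisfied. Third, on the torus in dimension at least three, with targets that may depend on the width, we show that width removes the spurious minima of a holomorphic activation exactly when the activation is a polynomial.

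## 1. Introduction

Two remedies for local minima recur in the theory of neural networks. One is to add hidden units. The other is to let the weights be complex. A holomorphic function equals its average over a circle, so the correlation of a complex unit with the residual cannot curve the wrong way in every direction.

Andoni et al. (2014) combined the two remedies. They consider networks $g(x)=\sum_{j=1}^m\alpha_j\phi(w_j\cdot x)$ and targets $f$ of degree $d$ in $n$ variables. Their *perturbation theorem* (Theorem 5.1 and Corollary 5.6 there) assumes, for suitable constants $c_i$, that
$$m=\Omega(n^{c_1d}),\quad \|w_j\|=O(\log n),\quad \|\alpha\|_4=O(\|\alpha\|/n^{c_2d}),\quad \|g-f\|=\Omega(\|\alpha\|n^{c_3d}).\tag{1.1}$$
It concludes that perturbing each coordinate of each $w_j$ by a random complex number of modulus $1/\sqrt n$ reduces the error with constant probability. They also show that real perturbations can fail.

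Their basic activation is $e^z$, but this theorem is proved only for its degree $d$ truncation. Is that restriction needed? One might expect not, since the target is a polynomial and the Taylor coefficients of $e^z$ decay quickly. We show that it is needed, and that no number of units makes up for it.

**One target, every width.** Let the input be Gaussian, uniform on the cube, or uniform on the complex torus. In each case we construct a fixed quartic $f(x_1,x_2)$ such that, for all large $m$, the exponential network has a local minimum with squared error at least $0.99\|f\|^2$ (Theorems 3.1 and 4.1). The infimum of the error is zero as soon as $m\ge15$. At these minima the units are distinct and have nonzero output weights. Each minimum is isolated up to a rotational symmetry of the problem, and it captures gradient flow from an open set of complex initializations.

**Robust local minima.** On the cube the target is explicit, and the barrier around the minimum is inverse polynomial in $m$. A random complex perturbation of any modulus up to one increases the error with probability $1-e^{-\Omega(m)}$. This example uses weights of norm $O(m)$. A second example, with $n$ Gaussian inputs and width $n^{\Theta(\log n)}$, satisfies all of (1.1), and still the perturbation increases the error with probability $1-O(n^{-4})$ (Theorem 4.2). So the perturbation theorem is false for $e^z$, whatever the constants.

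**Other activations.** On the torus with $n\ge3$, every non-polynomial activation that is holomorphic near zero has spurious local minima at every large width (Theorem 5.1). Here the target depends on the width, but its degree stays bounded. Polynomial activations have a finite threshold. For the degree $N$ truncation of $e^z$ on the torus, with $N\ge 4$ fixed, the threshold lies between $\Omega(n^{N-2})$ and $O(n^{N-1})$ even for quartic targets (Theorem 5.2). The exponent is thus set by the degree of the activation.

These results concern the landscape. They are consistent with the convergence theorem of Andoni et al., which starts from a particular random initialization.

For real weights, several constructions survive overparameterization. Venturi et al. (2019) show that $O(n^N)$ units exclude spurious valleys for activations of degree $N$. They also show that nonnegative, square integrable, non-polynomial activations have spurious valleys at any width, for a data distribution chosen according to that width. Petzka and Sminchisescu (2018) and Zimmermann et al. (2026) obtain flat minima at arbitrary width by splitting units. A recent preprint (arXiv:2612.36301) constructs a single polynomial target with local attraction at every effective width, for real ReLU networks. A real local minimum, however, need not remain one over the complex numbers.

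For complex weights, Liu (2021) proved that quadratic networks with at least $n$ units have no spurious local minima, and conjectured the same for analytic activations such as tanh and the sigmoid. Theorem 5.1 refutes this at every large width. We know of no earlier example in which complex weights fail at unbounded width for a fixed polynomial target.

We use two existing ideas. Choosing the target to suit a prescribed network is the approach of Ding et al. (2022) for real networks on finite samples. Decomposing the Hessian by symmetry is classical, and was developed for neural networks by Arjevani and Field (2022).

## 2. Preliminaries

Following Andoni et al., $\mathbb C(r)$ is the uniform distribution on the circle $|z|=r$, $\mathbf N(1)$ is the standard real Gaussian, and $\mathbf U(1)$ is uniform on $[-1,1]$. The input distribution $D$ is one of $\mathbb C(1)^n$, $\mathbf N(1)^n$ and $\mathbf U(1)^n$. We write $\langle f,g\rangle=\mathrm E_D[f\bar g]$. The product $w\cdot x=\sum_l w_lx_l$ is bilinear.

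**Networks.** Let $\phi^w(x)=\phi(w\cdot x)$. The error of $g=\sum_{j=1}^m\alpha_j\phi^{w_j}$ is $L=\|g-f\|^2$, viewed as a function of all $\alpha_j\in\mathbb C$ and $w_j\in\mathbb C^n$. Until Section 5, $\phi(z)=e^z$.

**Fact 2.1.** *Let $f$ be a polynomial of degree at most $d$ in $\nu$ variables, and suppose $\phi^{(k)}(0)\ne0$ whenever $f$ has a monomial of degree $k$. Then $\inf L=0$ for $m\ge\binom{\nu+d}{d}$.*

Indeed, each monomial $x^J$ of $f$ is a multiple of $\partial_w^J\phi^w|_{w=0}$. This derivative is a limit of forward differences on the grid $\{hJ':J'\in\mathbb N^\nu,\ |J'|\le d\}$ as $h\to0$. For a quartic in two variables the grid has 15 points.

**Traps.** A *trap* is a nonempty compact connected set of parameters on which $L$ is constant, and which has a neighborhood where $L$ is strictly larger at every other point. It is *spurious* if its error exceeds $\inf L$.

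Every point of a trap is a local minimum. On the boundary of a small compact neighborhood, $L$ exceeds its value on the trap by a positive amount, so gradient flow started close enough never leaves. By the uniform law of large numbers on that neighborhood, a spurious trap also yields, almost surely, a spurious local minimum of the empirical error for all large sample sizes.

**A second-order test.** Put $B(w)=\langle\phi^w,g-f\rangle$, a holomorphic function of $w$. For any other network $g'$ of the same width,
$$L'-L=\|g'-g\|^2+2\operatorname{Re}\sum_j\big(\alpha_j'B(w_j')-\alpha_jB(w_j)\big).$$
Taylor expansion gives the following statement, in any holomorphic coordinates for the weights.

**Observation 2.2.** *Suppose $B$ and $\nabla B$ vanish at every $w_j$. Then the network is a critical point, $L=\|f\|^2-\|g\|^2$, and the quadratic Taylor term of $L$ is*
$$Q=\|\dot g\|^2+\operatorname{Re}\sum_j\alpha_j\,\delta_j^{\mathsf T}\nabla^2B(w_j)\,\delta_j .$$
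*Here $\delta_j$ is the displacement of $w_j$, and $\dot g$ is the first-order change of $g$ when both layers move.*

If $Q$ is positive definite, the point is a trap. Suppose instead that $L$ is invariant under a circle of rotations, and that $Q\ge0$ vanishes only along the orbit. Then $Q$ is positive definite on a transversal to the orbit, so the orbit is a trap.

**Normalized units.** For Gaussian inputs let $k_w=e^{w\cdot x-w\cdot w/2}$, so that $\langle k_w,k_u\rangle=e^{w\cdot\bar u}$. Replacing $\phi^w$ by $k_w$ and absorbing the factor into $\alpha$ is a biholomorphic change of parameters. It preserves traps, and Observation 2.2 applies equally to these units. On the torus let $k_w=\phi^w$.

## 3. Local Minima at Every Width

In this section we treat the two distributions that have a rotational symmetry.

**Theorem 3.1.** *Let $D=\mathbf N(1)^n$ or $\mathbb C(1)^n$ with $n\ge2$, and let $0<\epsilon<1$. There are a quartic $f(x_1,x_2)$ and constants $R,m_0$ such that, for every $m\ge m_0$, the network of width $m$ has a trap with $L\ge(1-\epsilon)\|f\|^2$, while $\inf L=0$. The trap is a single rotation orbit. Its units are distinct, with $\alpha_j\neq0$ and $\|w_j\|\le2R$. For Gaussian inputs, $f$ and all the weights are real.*

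The idea is to start with a continuum of units spread over a circle. We choose $f$ so that a unit near the circle cannot distinguish $f$ from this infinite network, up to second order. We then replace the circle by a regular $m$-gon. This creates negative curvature of the size of the $m$-th angular harmonic. But any deformation other than a rigid rotation disturbs a harmonic of lower order, and these are much larger.

### 3.1. The target

On the torus put $z=w$ and $\gamma=2$. For Gaussian inputs put $\gamma=1$ and use the unitary coordinates $z_{1,2}=(w_1\pm iw_2)/\sqrt2$, with $z_l=w_l$ for $l\ge3$. In both cases
$$k_z=\sum_J z^Jh_J/(J!)^{\gamma/2},$$
where the $h_J$ are orthonormal polynomials of degree $|J|$. For the Gaussian, orthonormality follows by expanding $\langle k_z,k_{z'}\rangle=e^{z\cdot\bar z'}$. The polynomials $h_{ab}=h_{(a,b,0,\dots,0)}$ involve only $x_1,x_2$. In the Gaussian case $\overline{h_{ab}}=h_{ba}$.

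For $\rho>0$ define
$$\omega_{ab}=\frac{\rho^{2(a+b)}}{(a!\,b!)^\gamma},\qquad \omega_l=\omega_{l0},\qquad u_\rho=\sum_a\sqrt{\omega_{aa}}\,h_{aa}.$$
Thus $u_\rho$ is the average of $k_z$ over the circle $z=(\rho e^{it},\rho e^{-it},0)$. For a fixed $R>0$,
$$\langle k_z,u_R\rangle=F(z_1z_2),\qquad F(q)=\sum_a\frac{(R^2q)^a}{(a!)^{2\gamma}}.$$
Let $P(q)=p_0+p_1q+p_2q^2$ be the quadratic Taylor polynomial of $F$ at $q=R^2$, and set
$$f=\sum_{a=0}^2p_a(a!)^\gamma h_{aa},\qquad\text{so that}\qquad\langle k_z,f\rangle=P(z_1z_2).$$
The error is invariant under applying $(z_1,z_2)\mapsto(e^{it}z_1,e^{-it}z_2)$ to all units.

Since $\langle u_R,f\rangle=P(R^2)=F(R^2)=\|u_R\|^2$, we have $\|u_R-f\|^2=\|f\|^2-F(R^2)$. Cauchy–Schwarz on the first three coefficients gives $F(R^2)^2\le(1+R^4+R^8)\|f\|^2$. As $F(R^2)$ grows faster than any power of $R$, we can fix $R$ so that
$$\|u_R-f\|^2\ge(1-\epsilon/2)\|f\|^2.\tag{3.1}$$
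Constants in the rest of this section may depend on $R$, but not on $m$.

### 3.2. A critical polygon

Let $\zeta=e^{2\pi i/m}$. Place unit $j$ at $(\rho\zeta^j,\rho\zeta^{-j},0)$ with coefficient $c/m$, where $c,\rho>0$. With congruences taken modulo $m$,
$$g=c\sum_{a\equiv b}\sqrt{\omega_{ab}}\,h_{ab},\qquad L=\|cu_\rho-f\|^2+c^2E(\rho),\qquad E=\sum_{a\equiv b,\ a\ne b}\omega_{ab}.$$
We have $\omega_{l+b,b}\le\omega_l\omega_{bb}$ and $\omega_{tm}\le\omega_m^t$. Hence, uniformly for $\rho\le3R$ and large $m$,
$$E\le V:=\sum_{a\equiv b}(a-b)^2\omega_{ab}\le2m^2\|u_\rho\|^2\sum_{t\ge1}t^2\omega_m^t=O(m^2\omega_m).\tag{3.2}$$
Put $\eta=C^m/(m!)^\gamma$ for a large constant $C$. The power series $E(\rho)$ has nonnegative coefficients, so (3.2) at $\rho=3R$ shows that $V,E,E',E''$ are all $O(\eta)$ on $[0,2R]$.

Next,
$$\|cu_\rho-f\|^2=\|u_R-f\|^2+\|cu_\rho-u_R\|^2+2c\,(F-P)(\rho^2).$$
The last term is $O(|\rho-R|^3)$, and $u_\rho,\partial_\rho u_\rho$ are linearly independent. So this function of $(c,\rho)$ has a nondegenerate minimum at $(1,R)$. By the inverse function theorem, for large $m$ the restriction of $L$ to polygons has a critical point
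$$(c,\rho)=(1,R)+O(\eta).$$
Fix this polygon. By (3.1), its error is at least $(1-\epsilon)\|f\|^2$ for large $m$.

Near unit $j$ use the complex coordinates
$$z=(\rho\zeta^je^{\sigma+i\tau},\ \rho\zeta^{-j}e^{\sigma-i\tau},\ y),\qquad y\in\mathbb C^{n-2}.$$
In these coordinates $B=\langle k_z,g-f\rangle$ equals
$$B(\sigma,\tau)=c\sum_{a\equiv b}\omega_{ab}\,e^{(a+b)\sigma+i(a-b)\tau}-P(\rho^2e^{2\sigma}).$$
This is independent of $j$ and $y$, and even in $\tau$. At the origin, $B$ and $B_\sigma$ are real, and they vanish because $\partial_cL=2B$ and $\rho\,\partial_\rho L=2cB_\sigma$. Evenness gives $B_\tau=B_{\sigma\tau}=0$. Finally,
$$B_{\tau\tau}=-cV,\qquad B_{\sigma\sigma}=c\kappa\quad\text{with }\kappa=O(\eta).$$
For the last bound, the terms with $a\ne b$ contribute $c(\rho\partial_\rho/2)^2E=O(\eta)$. The other terms contribute a smooth function of $(c,\rho)$ that does not depend on $m$ and vanishes at $(1,R)$, by the choice of $P$.

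### 3.3. Stability under complex perturbations

Change the coefficient of unit $j$ to $c(1+\beta_j)/m$ and its position to $(\sigma_j,\tau_j,y_j)$. Write $\hat v_r=\frac1m\sum_jv_j\zeta^{jr}$ for the Fourier transform of a sequence $v$. Then
$$\|\dot g\|^2/c^2=\sum_{r\bmod m}H_r+\sum_{a,b}\omega_{ab}\|\hat y_{a-b}\|^2,$$
where
$$H_r=\sum_{a-b\equiv r}\omega_{ab}\big|\hat\beta_r+(a+b)\hat\sigma_r+i(a-b)\hat\tau_r\big|^2.$$
The term in $y$ is positive definite, and $y$ appears nowhere else in $Q$, so we may take $y=0$. Using $\frac1m\sum_jv_j^2=\sum_r\hat v_r\hat v_{-r}$ in Observation 2.2, we get
$$Q/c^2\ge\Big(H_0-|\kappa||\hat\sigma_0|^2-V\operatorname{Re}(\hat\tau_0^2)\Big)+\sum_{r\ne0}\Big(H_r-|\kappa||\hat\sigma_r|^2-V|\hat\tau_r|^2\Big).\tag{3.3}$$

**The constant mode.** Pairing $(a,b)$ with $(b,a)$ cancels the cross terms with $\hat\tau_0$ in $H_0$. The first bracket in (3.3) is therefore at least
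$$|\hat\beta_0|^2+\rho^4|\hat\beta_0+2\hat\sigma_0|^2-|\kappa||\hat\sigma_0|^2+2V(\operatorname{Im}\hat\tau_0)^2.$$
For large $m$ this is nonnegative. It vanishes only when $\hat\beta_0=\hat\sigma_0=0$ and $\hat\tau_0$ is real.

**The other modes.** Exchanging $a$ and $b$ if necessary, assume $1\le r\le m/2$. Let $A_1,A_2,A_3$ be the linear forms in $H_r$ indexed by
$$(a,b)=(r,0),\quad(r+1,1),\quad(0,m-r).\tag{3.4}$$
They satisfy
$$2\hat\sigma_r=A_2-A_1,\qquad im\hat\tau_r=A_1-A_3+(m-2r)\hat\sigma_r.\tag{3.5}$$
Since $(r!)^2\le m!$, the weights of $A_1$ and $A_2$ are at least $\mu=C_1^{-m}(m!)^{-\gamma/2}$ for a constant $C_1$. For large $m$, the weight of $A_3$ is at least $\omega_{m-1}=m^\gamma\omega_m/\rho^2$. Thus
$$|\hat\sigma_r|\le\sqrt{H_r/\mu},\qquad|\hat\tau_r|\le\sqrt{H_r/\mu}+\tfrac1m\sqrt{H_r/\omega_{m-1}}.$$
By (3.2),
$$|\kappa||\hat\sigma_r|^2+V|\hat\tau_r|^2\le\Big(\frac{|\kappa|+2V}{\mu}+\frac{2V}{m^2\omega_{m-1}}\Big)H_r=O\Big(\frac\eta\mu+\frac1{m^\gamma}\Big)H_r.$$
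This is at most $H_r/2$ for large $m$. By (3.5), $H_r$ is positive definite in $(\hat\beta_r,\hat\sigma_r,\hat\tau_r)$.

Hence $Q\ge0$, with equality only if $\beta,\sigma,y$ vanish and the $\tau_j$ all equal one real number. This is the direction of the rotation orbit, so the orbit is a trap. Together with Fact 2.1, this proves Theorem 3.1. □

## 4. Robust Local Minima

The barriers in Section 3 may be extremely low, and we do not claim that they withstand a perturbation of fixed size. We now give two examples that do. A *perturbation of modulus $r$* adds an independent $\delta_j\sim\mathbb C(r)^n$ to each $w_j$, and keeps the coefficient of $\phi^{w_j}$ fixed. Like Andoni et al., we use the fact that it preserves the mean of any entire function of $w_j$.

### 4.1. Every width, for uniform inputs

Let $X=(1-x_1^2)/2$ and $Y=(1-x_2^2)/2$, and define
$$f=(x_1x_2-1)(X+Y)+9XY-X^2.\tag{4.1}$$

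**Theorem 4.1.** *Let $D=\mathbf U(1)^n$ with $n\ge2$, let $0<\epsilon<1$, and let $f$ be the quartic (4.1). For every $m\ge15$ we have $\inf L=0$, and there is a local minimum with positive definite Hessian such that:*

1. *$L\ge(1-\epsilon)\|f\|^2$ and $\|w_j\|=O(m)$;*
2. *every path to a smaller error first raises $L$ by $\Omega(m^{-8})$;*
3. *for each $0<r\le1$, a perturbation of modulus $r$ increases $L$ with probability at least $1-e^{-\Omega(m)}$.*

*The implied constants depend only on $n$ and $\epsilon$.*

The target is designed so that, to a unit of high frequency along the diagonal, it looks like a small multiple of that very unit. This happens at infinitely many frequencies, and units at different frequencies barely interact.

*Proof.* **One unit.** For a scalar $w$, write $s=\sinh w$ and $c=\cosh w$. Integration by parts gives the following transforms.

| $p$ | $\mathrm E[p\,e^{wx_1}]$ |
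|---|---|
| $1$ | $s/w$ |
| $x_1$ | $c/w-s/w^2$ |
| $X$ | $c/w^2-s/w^3$ |
| $x_1X$ | $s/w^2-3c/w^3+3s/w^4$ |
| $X^2$ | $2s/w^3-6c/w^4+6s/w^5$ |

Take $w=iW(1,1,0,\dots,0)+\lambda$, where $W\in2\pi\mathbb N$ is large and $\lambda$ is bounded. Then $s_l=\sinh w_l=\sinh\lambda_l$ and $c_l=\cosh w_l=\cosh\lambda_l$.

Up to $O(W^{-5})$, the transform of $(x_1x_2-1)(X+Y)$ in the first two variables is
$$(s_1c_2-c_1s_2)\frac{w_2-w_1}{w_1^2w_2^2}-\frac{6c_1c_2}{W^4},$$
and that of $9XY-X^2$ is $(9c_1c_2-2s_1s_2)/W^4$. Therefore
$$\langle\phi^w,f\rangle=3W^{-4}\big(T(\lambda)+O(1/W)\big),\tag{4.2}$$
where
$$T(\lambda)=\tfrac13\big(3c_1c_2-2s_1s_2-(\lambda_1-\lambda_2)\sinh(\lambda_1-\lambda_2)\big)\prod_{l\ge3}\frac{\sinh\lambda_l}{\lambda_l}.$$
The remainder is holomorphic, so the same bound holds for its derivatives on bounded sets.

Expanding at zero,
$$T(\lambda)=1+\tfrac16\lambda\cdot\lambda+O(\|\lambda\|^4)=\langle\phi^\lambda,1\rangle+O(\|\lambda\|^4).$$
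Consequently
$$\ell(\beta,\lambda):=|\beta|^2\|\phi^\lambda\|^2-2\operatorname{Re}\big(\beta T(\lambda)\big)=\|\beta\phi^\lambda-1\|^2-1+O(\|\lambda\|^4).$$
This function has a critical point at $\xi^*=(1,0)$, with quadratic term $|\beta-1|^2+\|\lambda\|^2/3$. Fix a closed ball $\mathcal B$ about $\xi^*$, of radius $r_0\le1$, on which the real Hessian satisfies $\nabla^2\ell\succeq I/2$.

**Many units.** Let $K$ be a large integer, independent of $m$. For $j=1,\dots,m$ put $W_j=2\pi K(m+j)$ and $a_j=3W_j^{-4}$. With $a=a_m$ we have $a\le a_j\le16a$. Describe unit $j$ by $\xi_j=(\beta_j,\lambda^{(j)})$, where
$$\alpha_j=a_j\beta_j,\qquad w_j=iW_j(1,1,0,\dots,0)+\lambda^{(j)}.$$
Since the inputs are real, $\|\phi^{w_j}\|=\|\phi^{\lambda^{(j)}}\|$. For $j\ne k$ and bounded $\lambda^{(j)},\lambda^{(k)}$,
$$\langle\phi^{w_j},\phi^{w_k}\rangle=\prod_l\frac{\sinh(w_{jl}+\bar w_{kl})}{w_{jl}+\bar w_{kl}}=O\Big(\frac1{K^2(j-k)^2}\Big),$$
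and the same bound holds for the first two derivatives. These bounds are summable in $k$. Together with (4.2), they give
$$L=\|f\|^2+\sum_ja_j^2\,\ell(\xi_j)+\mathcal E,$$
$$|\mathcal E|=O(ma^2/K),\qquad\|\nabla_{\xi_j}\mathcal E\|=O(a^2/K),\qquad\|\nabla^2\mathcal E\|_{\rm op}=O(a^2/K).\tag{4.3}$$
The last bound follows from the block row sums. The constants do not depend on $K$ or $m$, as long as every $\xi_j$ lies within distance $1+\sqrt n$ of $\xi^*$.

For large $K$, we get $\nabla^2L\succeq a^2I/4$ on $\mathcal B^m$. If $r_0/2\le\|\xi_j-\xi^*\|\le r_0$, the outward radial derivative of $L$ in $\xi_j$ is at least $a^2r_0/4-O(a^2/K)>0$. So the minimizer $\xi$ of $L$ on $\mathcal B^m$ has $\|\xi_j-\xi^*\|<r_0/2$ for all $j$. It is a local minimum, and
$$L(\xi')\ge L(\xi)+\tfrac18a^2\|\xi'-\xi\|^2\qquad\text{for }\xi'\in\mathcal B^m.\tag{4.4}$$
Its error is $\|f\|^2-O(ma^2)=\|f\|^2-O(K^{-8}m^{-7})$, which gives the first claim for large $K$. Reaching the boundary of $\mathcal B^m$ costs at least $a^2r_0^2/32$, which gives the second.

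**Perturbation.** If $r\sqrt n\le r_0/2$, then (4.4) shows that the error always increases. Otherwise, let $Z_j$ be the change in $\ell(\xi_j)$. These variables are independent and uniformly bounded. By the mean value property,
$$\mathrm EZ_j=|\beta_j|^2\,\mathrm E\big\|\phi^{\lambda^{(j)}+\delta_j}-\phi^{\lambda^{(j)}}\big\|^2\ge c_0>0.$$
By compactness, $c_0$ can be taken to depend only on $n$. Hoeffding's inequality gives $\sum_ja_j^2Z_j\ge c_0ma^2/2$ with probability at least $1-e^{-\Omega(m)}$. For large $K$, this exceeds the change in $\mathcal E$, by (4.3). □

### 4.2. A counterexample with small weights

The weights above are too large for (1.1). By using many variables we can meet all four conditions.

**Theorem 4.2.** *Let $D=\mathbf N(1)^n$ with $n$ large. There are a real polynomial $f$ of degree at most four, a width $m=n^{\Theta(\log n)}$ with $\inf L=0$, and a local minimum with positive definite Hessian and $L=(1-o(1))\|f\|^2$, such that*
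$$\|w_j\|\le\ln n,\qquad\|\alpha\|_4=m^{-1/4}\|\alpha\|,\qquad\|g-f\|\ge\sqrt m\,\|\alpha\|.$$
*A perturbation of modulus $1/\sqrt n$ increases the error with probability $1-O(n^{-4})$.*

The proof rests on the fact that symmetry lets one quartic match the derivatives of a function at very many points. Write $1_S$ for the indicator vector of a set $S$.

**Lemma 4.3.** *Let $G$ be a symmetric entire function on $\mathbb C^\nu$, and let $0<s<\nu$. Some polynomial $P$ of degree at most four has the same value, gradient and Hessian as $G$ at every $1_S$ with $|S|=s$. If all these partial derivatives are real, $P$ is real. If they have modulus at most $M$, then $|P(v)|=O(M\nu^2)$ for $\|v\|_\infty\le2$.*

*Proof.* Fix $S$ and write $v=1_S+\delta$. Let $A,A'$ be the sums of $\delta_l$ over $S$ and over its complement. Let $C,C'$ be the corresponding sums of $\delta_l^2$. By symmetry, the quadratic Taylor polynomial of $G$ is a combination of
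$$1,\ A,\ A',\ C,\ C',\ A^2,\ AA',\ A'^2$$
with coefficients $O(M)$. Modulo terms of degree at least three in $\delta$,
$$\begin{aligned}U_1&=\textstyle\sum_lv_l-s\equiv A+A', & U_2&=\textstyle\sum_lv_l(v_l-1)\equiv A-A'+C+C',\\ U_3&=\textstyle\sum_lv_l^2(v_l-1)^2\equiv C+C',\quad & U_4&=\textstyle\sum_l(3v_l^2-2v_l^3)-s\equiv3(C'-C).\end{aligned}$$
So a combination $P$ of $1,U_1,U_2,U_3,U_4,U_1^2,U_1U_2,U_2^2$, with coefficients $O(M)$, matches $G$ at $1_S$. Since $P$ is symmetric, it matches at the other points too. Each $U_k$ is $O(\nu)$ for $\|v\|_\infty\le2$. □

*Proof of Theorem 4.2.* Set
$$s=\lfloor\tfrac12\ln n\rfloor,\qquad\rho^2=2\ln n,\qquad m=\tbinom ns,\qquad\Lambda=e^{s\rho^2}=n^{2s}\ge m^2.$$
Take $w_S=\rho1_S$ for $|S|=s$, and $g=\sum_Sk_{w_S}$. In the original parameters every $\alpha_S$ equals $\Lambda^{-1/2}$, so $\|\alpha\|\le m^{-1/2}$. Also $\|w_S\|\le\ln n$.

The function $G(w)=\langle k_w,g\rangle=\sum_Te^{w\cdot w_T}$ satisfies
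$$\Lambda\le G(w_S)=\Lambda\sum_j\tbinom sj\tbinom{n-s}jn^{-2j}\le2\Lambda.$$
Apply Lemma 4.3 to $v\mapsto G(\rho v)$, with $M=2\rho^4\Lambda$. By the Hermite expansion of $k_w$, there is a real $f$ of degree at most four with $\langle k_w,f\rangle=P(w/\rho)$.

Now $B(w)=G(w)-P(w/\rho)$ has zero value, gradient and Hessian at every unit. Observation 2.2 gives $Q=\|\dot g\|^2$. This is positive definite, because distinct exponentials are linearly independent over the polynomials.

The projection of $k_{w_S}$ onto polynomials of degree at most four has squared norm $\sum_{j\le4}\|w_S\|^{2j}/j!\le n^2$. Since $\langle k_{w_S},f\rangle\ge\Lambda$, we get $\|f\|\ge\Lambda/n$. On the other hand, $\|g\|^2=\sum_SG(w_S)\le2m\Lambda$. Thus
$$L=\|f\|^2-\|g\|^2\ge(1-2n^2/m)\|f\|^2\ge1.$$
This gives the stated bounds, and Fact 2.1 gives $\inf L=0$.

Under the perturbation we have $\|\delta_S\|=1$, and the output of unit $S$ changes by
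$$\Delta_S=\chi_Sk_{w_S+\delta_S}-k_{w_S},\qquad\chi_S=e^{w_S\cdot\delta_S+\delta_S\cdot\delta_S/2}.$$
The $\Delta_S$ are independent and have mean zero. For all $S,T$ we have $|w_T\cdot\delta_S|\le\rho s/\sqrt n\le1$, so $\chi_S=O(1)$. The change in the error is
$$\sum_S\|\Delta_S\|^2+2\operatorname{Re}\sum_{S<T}\langle\Delta_S,\Delta_T\rangle+2\operatorname{Re}\sum_S\langle\Delta_S,g-f\rangle,$$
for any fixed ordering of the sets. We bound the three sums in turn.

- The squared distance from $k_{w_S}$ to the line spanned by $k_{w_S+\delta_S}$ is $\Lambda(1-e^{-\|\delta_S\|^2})$. So the first sum is always at least $(1-1/e)m\Lambda$.
- The terms of the second sum are centered and uncorrelated, and each is $O(e^{w_S\cdot w_T})=O(\Lambda/n^2)$. Its variance is $O(m^2\Lambda^2/n^4)$.
- The terms of the third sum are centered and independent. They equal $\chi_SB(w_S+\delta_S)$, which is $O(\rho^4n^2\Lambda)$ by Lemma 4.3 and the bound $|G(w_S+\delta_S)|\le eG(w_S)$. Its variance is $O(m\rho^8n^4\Lambda^2)$.

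Since $m$ is superpolynomial in $n$, Chebyshev's inequality completes the proof. □

## 5. Other Activation Functions

We now determine the activations for which width removes spurious minima. Throughout this section $D=\mathbb C(1)^n$, so that
$$\langle\phi^w,x^J\rangle=\phi^{(|J|)}(0)\,w^J/J!.\tag{5.1}$$
If $\phi$ is holomorphic only on a disc $|z|<R_0$, all the networks we use have $\|w_j\|_1<R_0$.

### 5.1. Non-polynomial activations

**Theorem 5.1.** *Let $n\ge3$, and let $\phi$ be holomorphic near zero and not a polynomial. There is $d=d(\phi)$ with the following property. For every $m\ge\binom{d+3}3$ and $0<\epsilon<1$, some polynomial $f(x_1,x_2,x_3)$ of degree at most $d$ has a trap with $L\ge(1-\epsilon)\|f\|^2>0$, while $\inf L=0$. For tanh and the sigmoid one can take $d=9$.*

We again use a polygon, now of small radius. The third variable acts as a bias and compensates for missing Taylor coefficients.

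*Proof.* Choose $4\le k_1<k_2<k_3=d$ with $\phi^{(k_i)}(0)\ne0$. For tanh and the sigmoid take $5,7,9$. Fix $0<t<R_0$, and let $\rho$ be small in terms of $m$. Near unit $j$ use the coordinates
$$w=(\rho\zeta^je^{\sigma+i\tau},\ \rho\zeta^{-j}e^{\sigma-i\tau},\ te^{u},\ y).$$
Let $g$ be the average of the $m$ units at the origins of these coordinates. Put $\psi_k=\phi^{(k)}(tx_3)$, and take $\omega_{ab}$ as in Section 3 with $\gamma=2$. Expanding in $x_1,x_2$ gives
$$G:=\langle\phi^w,g\rangle=\sum_{a\equiv b}\omega_{ab}\,e^{(a+b)\sigma+i(a-b)\tau}\big\langle\phi^{(a+b)}(te^ux_3),\psi_{a+b}\big\rangle.$$
This is independent of $j$ and $y$, and even in $\tau$. At the origin $G_{\tau\tau}=-V$, where
$$0<V=\sum_{a\equiv b}(a-b)^2\omega_{ab}\|\psi_{a+b}\|^2=O(\rho^{2m})\qquad\text{as }\rho\to0.$$

Consider targets spanned by the nine rotation invariant monomials $(x_1x_2)^ax_3^{k_i-2a}$, with $a\in\{0,1,2\}$. By (5.1), their correlations with $\phi^w$ are nonzero multiples of $e^{2a(\sigma-u)}e^{k_iu}$. The Vandermonde determinant, applied in each of $\sigma-u$ and $u$, shows that their span realizes every quadratic Taylor polynomial in $(\sigma,u)$.

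Choose $f_1$ in this span whose correlation matches $G|_{\tau=0}$ to second order. Since $9>6$, the span also contains some $f_0\ne0$ whose correlation has zero quadratic Taylor polynomial. For $f=f_1+Mf_0$ and any $M$, the quadratic Taylor polynomial of $B$ at each unit is $-V\tau^2/2$.

As in Section 3.3,
$$Q\ge H_0-V\operatorname{Re}(\hat\tau_0^2)+\sum_{r\ne0}\big(H_r-V|\hat\tau_r|^2\big),$$
where now, with $x'=(x_4,\dots,x_n)$,
$$H_r=\sum_{a-b\equiv r}\omega_{ab}\Big\|\big(\hat\beta_r+(a+b)\hat\sigma_r+i(a-b)\hat\tau_r\big)\psi_{a+b}+\big(t\hat u_rx_3+\hat y_r\cdot x'\big)\psi_{a+b+1}\Big\|^2.$$
For each $k$, the functions $\psi_k$ and $x_l\psi_{k+1}$ ($l\ge3$) are linearly independent. Otherwise $\phi^{(k)}$ would be a multiple of a monomial, and $\phi$ would be a polynomial.

Let $r\ne0$, and assume as before that $r\le m/2$. The three pairs (3.4) have $a+b\le m-1$, since $m\ge5$. By this independence and (3.5), their terms vanish together only when all the variables of mode $r$ vanish. So the least eigenvalue of $H_r$ is $\Omega(\rho^{2m-2})$, which exceeds $V$ for small $\rho$.

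For $r=0$, pairing $(a,b)$ with $(b,a)$ writes $H_0$ as $V|\hat\tau_0|^2$ plus a form in the other variables. The pairs $(0,0)$ and $(1,1)$ show that this form is positive definite.

Thus $Q\ge0$ vanishes only along the rotation orbit, which is a trap. Its error is $\|f\|^2-\|g\|^2$, and this is at least $(1-\epsilon)\|f\|^2$ for large $M$. Fact 2.1 gives $\inf L=0$. □

### 5.2. Polynomial activations

Let $\phi_N(z)=\sum_{k\le N}z^k/k!$. The next theorem determines, for fixed $N$ and within a factor $O(n)$, the width beyond which this activation has no spurious minima. Its second part also supplies the converse to Theorem 5.1.

**Theorem 5.2.**

1. *Let $\phi=\phi_N$ with $4\le N<n$, let $0<\epsilon<1/2$, and let $m=\binom{n-1}{N-2}$. Some nonzero $f$ of degree at most four has a local minimum with positive definite Hessian and $L\ge(1-\epsilon)\|f\|^2$, while $\inf L\le\epsilon\|f\|^2$.*
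2. *If $\phi$ is a polynomial of degree $N\ge1$ and $m>\binom{n+N-1}{N-1}$, then every local minimum is global, for every $f\in L^2(D)$.*

*Proof.* For the first part, let $g=\sum_S\phi^{1_S}$, where $S$ runs over the subsets of $\{1,\dots,n-1\}$ of size $N-2$. The function $\langle\phi^w,g\rangle$ is symmetric in the first $n-1$ coordinates and does not depend on $w_n$. By Lemma 4.3 and (5.1), it is matched to second order at every unit by $\langle\phi^w,f_1\rangle$, for some $f_1(x_1,\dots,x_{n-1})$ of degree at most four.

Put $f=f_1+Mx_n^3$. The added term contributes a multiple of $w_n^3$ to $B$, so $Q=\|\dot g\|^2$. Suppose $\dot g=0$ for changes $\beta_S$ in the coefficients and $\delta_S$ in the weights. Comparing coefficients gives
$$\sum_S\big(\beta_S\,p(1_S)+\delta_S\cdot\nabla p(1_S)\big)=0\qquad\text{whenever }\deg p\le N.$$
The polynomial $p=w_l(w_l-1)\prod_{j\in S}w_j$ vanishes at every unit. Its gradient is $\pm e_l$ at $1_S$ and zero at the other units. Hence every $\delta_S=0$. Taking $p=\prod_{j\in S}w_j$ then gives $\beta_S=0$, so $Q$ is positive definite.

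The error at this minimum is $\|f\|^2-\|g\|^2$. Four units approximate $Mx_n^3$ arbitrarily well, so $\inf L\le\|f_1\|^2$. Taking $M$ large proves the first part.

For the second part, fix a local minimum and a vector $v\ne0$. Moving each $w_j$ to $w_j+t_jv$ changes $g$ by $v\cdot x$ times a polynomial of degree at most $N-1$. Keeping $g$ fixed thus imposes fewer than $m$ polynomial equations on $t\in\mathbb C^m$. By the dimension theorem for complex varieties, $t=0$ is not an isolated solution.

Nearby solutions are local minima with the same $g$. Stationarity in $\alpha_j$ gives $B(w_j+t_jv)=0$ at each of them. Some $t_j$ takes infinitely many values, so the polynomial $B$ vanishes on a whole line of direction $v$. If $B\ne0$, its leading homogeneous part therefore vanishes at every $v\neq0$, which is impossible. So $B=0$, the residual is orthogonal to every network, and the minimum is global. □

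All our targets for $e^z$ use terms up to degree four. We do not know whether a fixed polynomial of lower degree can have spurious local minima at unbounded width under any of the three distributions.
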